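# A Short Proof that Reversible Context-Free Grammars Can Be Learned from Positive Structural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Sakakibara's theorem that reversible context-free grammars generate all context-free languages and can be identified in the limit, with polynomial time per conjecture, from their unlabelled derivation trees. The proof compares two labellings of the sample, that of the learner and that of the target. The first determines the second because every merge made by the learner is forced. The second eventually determines the first because two nodes with the same target label are linked by a single example, obtained by grafting one in the place of the other. No tree automata, language quotients or canonical machines are needed. The normal form is obtained directly from Chomsky normal form by inserting chains of unit productions.

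## 1 Introduction

This paper concerns the inference of a context-free grammar when no negative examples are available. If the examples are strings, the task is impossible by a theorem of Gold [7]. Sakakibara [12] showed that it becomes possible, and efficient, if the examples are derivation trees with their nonterminals erased and the target grammar is *reversible*. His result has four parts. (Statement numbers from [12] refer to the technical report.)

- Every context-free language has a reversible grammar, which can be taken ε-free if all words have length at least two (Theorems 6 and 8, with a variant in Theorem 9).
- From a sample of size $n$ one can compute, in time $O(n^3)$, a reversible grammar that covers the sample and whose set of structures is the least possible (Theorems 15, 18 and 19).
- Every reversible grammar has a computable characteristic sample (Proposition 20).
- On any positive presentation, the computed grammars converge to one structurally equivalent to the target (Theorem 21).

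The original proof extends Angluin's analysis of zero-reversible automata [1]. It translates grammars into tree automata, shows that the learner finds a finest partition of states, and compares the quotient with a subautomaton of a canonical automaton. It then verifies a characteristic sample by an induction on language quotients. The ε-free normal form rests on a theorem of Gray and Harrison [8].

We keep Sakakibara's merging rule and prove all four parts without this apparatus. The main step is the following. In a reversible grammar, the label of a node is determined by what lies below it, and also by what lies outside it. Suppose the target gives nodes $x$ and $y$ the same label. Grafting the subtree at $y$ in the place of $x$ gives another positive example, in which one node has the outside of $x$ and the inside of $y$. A reversible conjecture covering these examples must therefore label $x$ and $y$ alike. Doing this for finitely many trees that together use every production recovers the whole grammar.

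The only results used without proof are two textbook constructions: Chomsky normal form and the removal of useless symbols.

## 2 Basic Definitions

A *grammar* is a context-free grammar $G=(N,\Sigma,P,S)$. All grammars have terminal alphabet $\Sigma$, and the start symbol is always called $S$. A grammar is *ε-free* if no right-hand side is empty. Two grammars are *isomorphic* if a bijective renaming of nonterminals, fixing $S$, turns one into the other.

**Definition** A *skeleton* is an expression $\langle t_1\cdots t_k\rangle$ with $k\ge0$, where each $t_i$ is a terminal or a skeleton. We view it as an ordered tree, and reserve the word *node* for its matching pairs of brackets. Its *size* is the number of nodes plus the number of occurrences of terminals. The *subskeleton* of a node $x$ is the subexpression delimited by $x$, brackets included. The *context* of $x$ is the whole skeleton with that subexpression replaced by a hole $\square$.

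The nodes of a set of skeletons are the nodes of its members, different members having no node in common.

**Definition** A *labelling* assigns a nonterminal to each node. A node labelled $A$ *displays* the production $A\to X_1\cdots X_k$, where $X_i$ is its $i$th child if that child is a terminal, and the label of that child otherwise. A *derivation tree* of $G$ is a labelled skeleton whose root is labelled $S$ and which displays only productions of $G$. The set of skeletons of derivation trees of $G$ is denoted $K(G)$.

**Remark 1** *Suppose a nonempty set of derivation trees of $G$ displays every production of $G$. Let $f$ map the nonterminals of $G$ to those of a grammar $H$. If applying $f$ to the labels turns these trees into derivation trees of $H$, then $f$ fixes $S$ and sends productions to productions. Hence it turns every derivation tree of $G$ into one of $H$, and $K(G)\subseteq K(H)$.*

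A grammar is *reduced* if every production, and every nonterminal other than $S$, occurs in some derivation tree. One can effectively reduce a grammar by deleting those that do not [9, Section 4.4]. This leaves the derivation trees unchanged.

## 3 Structural Identification

We use the criterion of [12]. Grammars $G$ and $H$ are *structurally equivalent* if $K(G)=K(H)$. A *positive structural presentation* of $G$ is a sequence $s_1,s_2,\ldots$ whose set of terms is $K(G)$. At stage $i$ the learner receives $\{s_1,\ldots,s_i\}$ and outputs a grammar. It *identifies $G$ in the limit* if, on every such presentation, all but finitely many outputs are isomorphic to one grammar structurally equivalent to $G$.

## 4 Reversible Context-Free Grammars

**Definition** A grammar is *reversible* if, for all nonterminals $A,B,C$ and all strings $\alpha,\beta$ of grammar symbols,

- (R1) if $B\to\alpha$ and $C\to\alpha$ are productions, then $B=C$;
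- (R2) if $A\to\alpha B\beta$ and $A\to\alpha C\beta$ are productions, then $B=C$.

It is *extended reversible* if it is reversible once all productions $S\to a$ with $a\in\Sigma$ are deleted.

Say that two productions *clash at $B,C$* if they differ in exactly one position, on either side of the arrow, and have the nonterminals $B$ and $C$ there. A grammar is reversible exactly when no two of its productions clash. In particular, reducing a grammar preserves reversibility.

The following lemma is the grammar form of [12, Lemma 4].

**Lemma 1** *Let $x$ and $y$ be nodes in derivation trees of a reversible grammar. They have the same label if (a) they have the same subskeleton, or (b) they have the same context.*

*Proof.* (a) Use induction on the size of the subskeleton. Corresponding children of $x$ and $y$ are equal terminals or, by induction, nodes with equal labels. So $x$ and $y$ display the same right-hand side, and (R1) applies.

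(b) Use induction on the depth of the hole. Roots are labelled $S$. If $x$ and $y$ are not roots, their parents have the same context, and hence the same label. Corresponding siblings of $x$ and $y$ are equal terminals or, by (a), nodes with equal labels. So (R2) applies to the productions displayed by the parents. Q.E.D.

By (a), when $G$ is reversible each skeleton in $K(G)$ has just one labelling that makes it a derivation tree of $G$. We write $G(x)$ for the label it gives to the node $x$.

We turn to the normal form.

**Theorem 2** *Let $L$ be a context-free language.*

1. *The set of words of $L$ of length at least two has an ε-free reversible grammar.*
2. *$L$ has a reversible grammar.*
3. *If $\epsilon\notin L$, then $L$ has an ε-free extended reversible grammar.*

*In each case the grammar can be chosen so that $S$ occurs on no right-hand side.*

*Proof.* By Chomsky normal form [13, Theorem 2.9], $L-\{\epsilon\}$ has a grammar whose productions have the forms $A\to a$ and $A\to BC$ with $B,C\ne S$. For each $A\to BC$, add all productions obtained by replacing one or both of $B,C$ by a terminal that it produces in one step. Then delete all productions $A\to a$. This absorbs each terminal production into the production above it. The result therefore generates exactly the words of $L$ of length at least two, and all its right-hand sides have length two.

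Number its productions $1,\ldots,m$. For each terminal or nonterminal $X\neq S$, put $X^{(0)}=X$ and add new nonterminals $X^{(1)},\ldots,X^{(m)}$ with productions
$$X^{(i)}\to X^{(i-1)}\qquad(1\le i\le m).$$
Replace the $i$th production, say $A\to XY$, by
$$A\to X^{(i)}Y^{(i)}.$$
The language is unchanged, since $X^{(i)}$ can only be rewritten down its chain to $X$. Two distinct chain productions differ on both sides of the arrow. Two distinct binary productions differ in both right-hand symbols. So there is no clash, which proves 1.

For 2, add to this grammar a new nonterminal $E$, the production $E\to\epsilon$, and a production $S\to wE$ for each $w\in L$ with $|w|\le1$. Since $S$ occurs on no right-hand side, this adds exactly the missing words. A new production differs in at least two positions from every old one of the same length, and two new ones of the same length differ only in a terminal. So there is still no clash.

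For 3, add instead $S\to a$ for each $a\in L\cap\Sigma$. Q.E.D.

## 5 Learning Algorithms

**Definition** A *sample* is a finite set of skeletons. A sample $T\subseteq K(G)$ is *characteristic* for a reversible grammar $G$ if every reversible $H$ with $T\subseteq K(H)$ satisfies $K(G)\subseteq K(H)$.

### 5.1 The Learning Algorithm $M$

The algorithm in Figure 1 applies the merging rule of [12] directly to the labels of the sample.

> **Input:** a nonempty sample $T$.
>
> **Output:** a reversible grammar $M(T)$.
>
> **Procedure:**
>
> 1. Label every root in $T$ with $S$, and every other node with a new nonterminal of its own.
> 2. While two displayed productions clash, say at $B,C$ with $C\ne S$, change every label $C$ to $B$.
> 3. Output the grammar consisting of the labels in use and the displayed productions.

Figure 1: The learning algorithm $M$

### 5.2 Correctness of $M$

**Theorem 3** *The algorithm halts, and $H=M(T)$ is reversible with $T\subseteq K(H)$. If $G$ is any reversible grammar with $T\subseteq K(G)$, then there is a map $h$ such that*
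$$G(x)=h(H(x))\quad\text{for all nodes $x$ of $T$,}\tag{1}$$
*and $K(H)\subseteq K(G)$.*

*Proof.* Each pass through step 2 removes a label, so the algorithm halts. At that point there is no clash, and the labelled skeletons are derivation trees of $H$.

We claim that, throughout the run, nodes with the same current label have the same $G$-label. This holds after step 1, since $G$ labels all roots $S$. Suppose it holds before a pass, and let $h$ send each current label to the corresponding $G$-label. Then $h$ sends the two clashing productions to productions of $G$. These agree except possibly in one position, where they have $h(B)$ and $h(C)$. As $G$ has no clash, $h(B)=h(C)$, so the claim holds after the pass.

At termination the claim gives (1). The labelled sample displays every production of $H$, so $K(H)\subseteq K(G)$ by Remark 1. Q.E.D.

### 5.3 Time Complexity of $M$

**Theorem 4** *The algorithm $M$ can be run in time $O(n^3)$, where $n$ is the total size of the sample and comparing two symbols takes unit time.*

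*Proof.* There are fewer than $n$ passes. There are at most $n$ displayed productions, one for each node, and their total length is $O(n)$. Comparing all pairs in search of a clash thus takes time $O(n^2)$. Relabelling takes time $O(n)$. Q.E.D.

### 5.4 Identification in the Limit

Let $G$ be reversible. If $K(G)=\emptyset$, the empty sample is characteristic and there is no presentation to consider. So assume $K(G)\ne\emptyset$, and reduce $G$.

Choose a finite set $D\subseteq K(G)$ whose derivation trees display every production of $G$. Such a set can be computed by listing derivation trees until all productions have appeared. Every nonterminal of $G$ then labels a node of $D$.

For nodes $x,y$ of $D$, let the *graft* $x\triangleleft y$ be the skeleton obtained by filling the context of $x$ with the subskeleton of $y$. Put
$$D^+=\{\,x\triangleleft y \mid x,y\text{ are nodes of }D\text{ and }G(x)=G(y)\,\}.$$
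This set is finite and computable. It contains $D$, as one sees by taking $x=y$. It is contained in $K(G)$, because replacing a subtree of a derivation tree by another such subtree with the same root label gives a derivation tree.

**Proposition 5** *The sample $D^+$ is characteristic for $G$. More precisely, if $H$ is reversible and $D^+\subseteq K(H)$, then $K(G)\subseteq K(H)$ and there is a map $g$ such that*
$$H(x)=g(G(x))\quad\text{for all nodes $x$ of $K(G)$.}\tag{2}$$

*Proof.* Let $x,y$ be nodes of $D$ with $G(x)=G(y)$. The skeleton $x\triangleleft y$ lies in $K(H)$, and it has a node $z$ with the context of $x$ and the subskeleton of $y$. By Lemma 1,
$$H(x)=H(z)=H(y).$$
So we may define $g$ by $g(G(x))=H(x)$ for the nodes $x$ of $D$. By Remark 1, $g$ turns every derivation tree of $G$ into a derivation tree of $H$. This gives the inclusion and, since a skeleton has at most one derivation tree in $H$, also (2). Q.E.D.

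The main theorem follows by putting (1) and (2) side by side.

**Theorem 6** *The algorithm $M$ identifies every reversible grammar in the limit from positive structural presentations. From some stage on, its output is isomorphic to the reduced target grammar.*

*Proof.* Let $G$ be the reduced target. From some stage on, the sample $T$ satisfies $D^+\subseteq T\subseteq K(G)$. Put $H=M(T)$. By Theorem 3 and Proposition 5,
$$G(x)=h(H(x))\quad\text{and}\quad H(x)=g(G(x))$$
for all nodes $x$ of $T$. So the two labellings of $T$ differ by a bijective renaming, which fixes the root label $S$. Each of the two grammars consists exactly of the labels and productions that appear in its labelling of $T$: this holds for $H$ by step 3, and for $G$ because $D\subseteq T$. Hence $H$ is isomorphic to $G$. Q.E.D.

### 5.5 Extended Reversible Grammars

We have allowed the skeleton $\langle\,\rangle$, and with it ε-productions, so Theorems 2 and 6 already cover every context-free language. To handle words of length one without ε-productions, one can use the grammars of Theorem 2(3) and the modification called RC′ in [12]. Set aside the examples of the form $\langle a\rangle$, run $M$ on the others (taking no productions if none remain), and add $S\to a$ for each example set aside.

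Let $G$ be extended reversible with $S$ on no right-hand side, and let $G'$ be the reversible grammar left after deleting its productions $S\to a$. These productions can be used only at the root. So $K(G)$ is the disjoint union of $K(G')$ and the finitely many corresponding skeletons $\langle a\rangle$. By Theorems 4 and 6, the modified algorithm identifies $G$ in the limit in time $O(n^3)$ per conjecture.

**Remark 2** The informal discussion of RC′ in [12] omits the condition on $S$, but it cannot simply be dropped. The grammar with productions $S\to a\mid Ab\mid cS$ and $A\to a$ is extended reversible. Its skeletons include
$$\langle\langle a\rangle b\rangle,\qquad \langle c\langle a\rangle\rangle,\qquad \langle c\langle\langle a\rangle b\rangle\rangle.$$
By Lemma 1, any reversible grammar covering these labels $\langle a\rangle$ with $S$. It then contains $S\to a$ and $S\to Sb$, and generates the word $abb$, which the target does not. The condition costs no languages, by Theorem 2(3).

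## 6 An Example Run

Let $G$ have the productions $S\to AA$, $A\to a$ and $A\to b$. The set $D=\{\langle\langle a\rangle\langle b\rangle\rangle\}$ uses all three. On $D$ the algorithm finds no clash and returns
$$S\to BC,\qquad B\to a,\qquad C\to b.$$
So seeing every production is not enough.

Grafting adds $\langle\langle a\rangle\langle a\rangle\rangle$ and $\langle\langle b\rangle\langle b\rangle\rangle$. On $D^+$, clashes on the left-hand side give all nodes $\langle a\rangle$ one label $B$ and all nodes $\langle b\rangle$ one label $C$. The roots now display $S\to BC$, $S\to BB$ and $S\to CC$. The first two clash, so $C$ becomes $B$, and the output is a copy of $G$.

## 7 Concluding Remarks

Apart from Lemma 1, the learning theorem has needed one loop invariant and one graft. The invariant does the work of Lemmas 10–13 and Theorem 14 of [12]. The equation $H(x)=H(z)=H(y)$ replaces the minimal representatives and the induction on quotients in its Proposition 16. The two resulting maps give the isomorphism at once, so neither canonical automata nor translations between grammars and automata are required. The set $D^+$ may be larger than Sakakibara's characteristic sample: if $D$ has total size $n$, it has at most $n^2$ members, each of size at most $2n$. The learner never constructs it.

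We close with related work and the origin of the ideas. The theorem, the merging rule and Lemma 1 are due to Sakakibara [12], following Angluin [1]. The idea of encoding the number of a production in its right-hand side is also his, though he does it with ε-productions. His ε-free construction uses unit productions to secure (R2) after obtaining (R1) from [8]. In Theorem 2 a single family of chains secures both.

Besombes and Marion [2] learn reversible dependency grammars from positive examples, and Fernau [6] and López, Sempere and García [11] extend reversible inference to wider classes of tree languages. The invariant in Theorem 3 is the familiar argument for most general unifiers, which underlies the learning of categorial grammars by Buszkowski and Penn [4] and Kanazawa [10].

Two works are closest to Proposition 5. Sets such as $D$ are the *representative samples* of Besombes and Marion [3], whose learner builds new trees from such a sample and submits them to a membership oracle. The principle that one shared context forces one category is the *substitutability* used for strings by Clark and Eyraud [5]. The contribution here is to combine these ideas, so that one round of grafting makes any representative sample characteristic and the whole analysis becomes a comparison of two labellings.
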